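\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hS}{\widehat{\mathcal{S}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}

\title{\bf A Correction and a Short Proof of Selection Consistency for
Ultra-high-dimensional Additive Partially Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}\small
\noindent\textit{Abstract:} In an additive partially linear model, a continuous covariate
may have no effect, a linear effect or a nonlinear effect. The main theorem of Li, Wang and
Nettleton (2018) states that an adaptive group LASSO based on constant splines recovers this
structure, and also decides which nonlinear effects contain a linear part. We show that the
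last assertion is false under the stated assumptions, so the theorem cannot be proved as
printed. We then give a short proof of a corrected theorem. Under an identifiability
condition and a balance condition on the penalties, the zero, linear and nonlinear
components are identified consistently. The whole original conclusion holds if the effective
penalty is also of smaller order than $n/N^2$, where $N=o(n^{1/2})$ is the number of knots,
and this order is sharp. No restriction on the number of covariates is added. The proof rests
on a bound for one vector, the difference between the penalized and unpenalized fits of the
true model.

\medskip\noindent\textit{Key words and phrases:} Adaptive group LASSO, constant spline,
counterexample, semiparametric regression, structure identification.
\end{quotation}

\section{Introduction}

Additive partially linear models (APLMs) keep a linear form for some covariates and leave
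the effects of the others unspecified. With $p_1$ covariates $Z_k$ and $p_2$ continuous
covariates $X_\ell$, the data are $n$ independent copies of a vector satisfying
\begin{equation}\label{eq:model}
Y=\sum_{k=1}^{p_1}\alpha_{0k}Z_k+\sum_{\ell=1}^{p_2}\phi_{0\ell}(X_\ell)+\varepsilon,
\qquad \phi_{0\ell}(x)=\beta_{0\ell}x+g_{0\ell}(x).
\end{equation}
Both dimensions may be far larger than $n$. The structure of the model is the list of those
$\alpha_{0k}$, $\beta_{0\ell}$ and $g_{0\ell}$ that are nonzero.

For a fixed number of covariates, \citet{zhang} and \citet{hwm} used penalization to
separate linear from nonlinear effects, and \citet{lian} treated high-dimensional additive
models. \citet{hhw} proved that the adaptive group LASSO selects the nonzero components of
an additive model when a suitable initial estimator is available; see also \citet{wei}.

\citet{lwn}, hereafter LWN, adapted that approach to (\ref{eq:model}), with constant splines
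for $g_{0\ell}$ and three penalties. Their Theorem 1 asserts that the whole structure is
recovered with probability tending to one. (We use the numbering of their arXiv version.)
Their proof writes a candidate solution in closed form and checks the optimality conditions
term by term through six lemmas. We know of no other proof, and of no earlier correction.

One of these lemmas, Lemma E.1, states that the Gram matrix of the active columns has
eigenvalues bounded away from zero. This fails whenever some $\beta_{0\ell}$ and $g_{0\ell}$
are both nonzero. Indeed, $x$ is within $O(N^{-1})$ of a constant spline with $N$ knots, so
the least eigenvalue is $O(N^{-2})$. Theorem~\ref{thm:counter} below shows that the
conclusion of LWN's theorem can fail as well.

We therefore do not prove the theorem under its printed hypotheses. We prove its full
conclusion under additional hypotheses, which are listed and explained in
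Section~\ref{sec:lasso}. The proof needs no formula for the solution, no inverse Gram matrix
and no expansion of the adaptive weights, and it treats the three kinds of coefficients
together. A single norm bound excludes both false inclusions and false exclusions.

Several ingredients are known. Solving the problem on the true support and then checking the
remaining scores is the primal--dual witness method of \citet{wain}. Replacing an
irrepresentable condition by a norm bound and large inactive weights appears in \citet{hhw}
and \citet{vdg}. Lemma~\ref{lem:norm} combines an inequality of the type in \citet{stone}
with the matrix Chernoff bound, used as in \citet{cdl}. What we add is the treatment of the
nearly collinear directions, including a sign argument that keeps them out of the norm
bound, and the counterexample.

Section~\ref{sec:method} describes the estimator and states the corrected theorem.
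Section~\ref{sec:counter} gives the counterexample, and Section~\ref{sec:disc} discusses the
scope of the results. The Appendix contains the regularity conditions and the proofs.

\section{Methodology}\label{sec:method}

\subsection{Model Setup}

Each $X_\ell$ takes values in $[a,b]$, and
$\E X_\ell=\E g_{0\ell}(X_\ell)=\E g_{0\ell}'(X_\ell)=0$. The index sets of interest are
\begin{align*}
\cS_z&=\{k:\alpha_{0k}\ne0\},&
\cS_{PL}&=\{\ell:\beta_{0\ell}\ne0,\ g_{0\ell}=0\},\\
\cS_{LN}&=\{\ell:\beta_{0\ell}\ne0,\ g_{0\ell}\ne0\},&
\cS_{PN}&=\{\ell:\beta_{0\ell}=0,\ g_{0\ell}\ne0\}.
\end{align*}
Put $\cS_L=\cS_{PL}\cup\cS_{LN}$, $\cS_N=\cS_{LN}\cup\cS_{PN}$ and
$\cS_x=\cS_{PL}\cup\cS_N$.

We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_2^2=\E v^2$, and
$\ip{u}{v}=n^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|_n$. A function of the covariates and
its vector of sample values share the same symbol. The constants in $\lesssim$ and $\asymp$
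depend neither on $n$ nor on the index of a covariate.

\subsection{Spline Basis Approximation}\label{sec:spline}

Let $N=N_n\to\infty$, $H=(b-a)/(N+1)$ and $t_J=a+JH$. For $0\le J\le N$, let $I_J$ be the
indicator of the bin from $t_J$ to $t_{J+1}$. Fix $\ell$ and let $\pi_J=\E I_J(X_\ell)$,
which is of order $N^{-1}$ by Assumption (A4). The centered step functions have the basis
$B_\ell=(B_{1\ell},\dots,B_{N\ell})^\top$, where\footnote{LWN print the square root of
$\pi_J/\pi_{J-1}$, but the zero mean that they assert requires the ratio itself. The two
definitions agree in Section~\ref{sec:counter}.}
\[
B_{J\ell}=b_J/\|b_J\|_2,\qquad b_J=I_J-(\pi_J/\pi_{J-1})I_{J-1}.
\]
Define $G_h(t)=\E\{h(X_\ell)1(X_\ell\ge t)\}$. Then $G_{b_K}(t_J)$ equals $\pi_J$ for $K=J$
and zero otherwise. Hence the coefficients of $h=B_\ell^\top\gamma$ satisfy
\begin{equation}\label{eq:coef}
\gamma_J=\frac{\|b_J\|_2}{\pi_J}\,G_h(t_J),\qquad
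\frac{\|b_J\|_2}{\pi_J}\asymp N^{1/2},\qquad \|\gamma\|\lesssim N\|h\|_2 .
\end{equation}
If $h$ converges in $L_2$ to a fixed $h_0\ne0$, then $G_h$ converges uniformly to the
nonzero continuous function $G_{h_0}$. In that case a Riemann sum gives
$\|\gamma\|\asymp N$.

Let $\Pi_\ell$ denote conditional expectation given the bin of $X_\ell$. We split the
identity function into a step function and a sawtooth:
\begin{equation}\label{eq:saw}
x=B_\ell^\top(x)c_\ell+s_\ell(x),\qquad B_\ell^\top c_\ell=\Pi_\ell x .
\end{equation}
Here $|s_\ell|\le H$, the function $s_\ell$ is orthogonal to all step functions of $X_\ell$,
and $\|c_\ell\|\asymp N$ for $\ell\in\cS_x$.

\subsection{Adaptive Group LASSO Regularization}\label{sec:lasso}

Arrange the coefficients in blocks $\theta_m$ of three types: the $\alpha_k$ (type 1), the
$\beta_\ell$ (type 2) and the $\gamma_\ell\in\mathbb R^N$ (type 3). The corresponding design
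blocks $D_m$ are $Z_k$, $X_\ell$ and $B_\ell^\top(X_\ell)$, and
$D\theta=\sum_mD_m\theta_m$. Let $\cS$ be the set of active blocks, which are indexed by
$\cS_z$, $\cS_L$ and $\cS_N$, respectively. After division by $2n$, LWN's criterion is
\begin{equation}\label{eq:Q}
Q(\theta)=\tfrac12\|Y-D\theta\|_n^2+\sum_m\mu_m\|\theta_m\|,\qquad
\mu_m=\frac{\lambda_{nj}w_m}{2n}\quad\text{for $m$ of type $j$}.
\end{equation}
The weights are $w_m=1/\|\widetilde\theta_m\|$, with $1/0=\infty$ and $\infty\cdot0=0$. LWN
take $\widetilde\theta$ to be the group LASSO, which minimizes (\ref{eq:Q}) with unit
weights and penalties $\widetilde\lambda_{nj}$. Any initial estimator satisfying (A5) may be
used. A minimizer $\widehat\theta$ of $Q$ defines $\hS_z$, $\hS_{PL}$, $\hS_{LN}$,
$\hS_{PN}$ and $\hS_N$ through its nonzero blocks. The sparsity condition is as follows.

\begin{itemize}
\item[(A1)] (\textit{Sparsity}) The active sets are finite. They, the active coefficients
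and functions, and the law of the active covariates do not depend on $n$.
\end{itemize}

LWN's other assumptions, (A2)--(A6), are recalled in Appendix~\ref{app:assump}. To state the
additional ones, define the effective penalty
\[
\Lambda_n=\lambda_{n1}\max_{k\in\cS_z}w_k^\alpha+\lambda_{n2}\max_{\ell\in\cS_L}w_\ell^\beta
+N\lambda_{n3}\max_{\ell\in\cS_N}w_\ell^\gamma ,
\]
where superscripts indicate the type and an empty maximum is zero. Under (A5),
$\Lambda_n=O_P(\lambda_{n1}+\lambda_{n2}+N\lambda_{n3})$. If the initial fits
$B_\ell^\top\widetilde\gamma_\ell$, $\ell\in\cS_N$, are $L_2$-consistent, then
Section~\ref{sec:spline} gives $\Lambda_n=O_P(\lambda_{n1}+\lambda_{n2}+\lambda_{n3})$.

\begin{itemize}
\item[(A7)] (\textit{Identifiability}) The vector $X_{\cS_x}$ has a density bounded away
from zero on $[a,b]^{|\cS_x|}$, and $\E\{\mathrm{Cov}(Z_{\cS_z}\mid X_{\cS_x})\}$ is
positive definite.
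\item[(A8)] (\textit{Balance}) $N\ln N=o(n)$, $\Lambda_n=o_P(n)$, and
$\Lambda_n=o_P(\lambda_{nj}r_{nj})$ for $j=1,2,3$, where the $r_{nj}\to\infty$ are the rates
in (A5).
\item[(A8$'$)] (\textit{Small penalty}) $N^2(1+\Lambda_n)=o_P(n)$.
\end{itemize}
Under (A6), condition (A8$'$) implies (A8).

\begin{theorem}\label{thm:main}
Let (A1)--(A8) hold. Then the following statements hold with probability tending to one.
\begin{itemize}
\item[\rm(i)] The minimizer $\widehat\theta$ is unique, and $\hS_z=\cS_z$,
$\hS_{PL}=\cS_{PL}$, $\hS_N=\cS_N$ and $\hS_{LN}\subseteq\cS_{LN}$.
\item[\rm(ii)] If (A8$\,'$) holds, or if $\cS_{LN}$ is empty, then
\[
\hS_z=\cS_z,\qquad\hS_{PL}=\cS_{PL},\qquad\hS_{LN}=\cS_{LN},\qquad\hS_{PN}=\cS_{PN}.
\]
\end{itemize}
\end{theorem}

The display in (ii) is the full conclusion of LWN's Theorem 1. Conditions (A7) and (A8) make
explicit what their argument also needs.

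Some condition like (A7) is unavoidable, because (A4) allows two nonlinear covariates to be
the same random variable. If their spline weights differ, every minimizer then sets the
block with the larger weight to zero.

In (A8), the condition on $N$ is weaker than the requirement $N=O(n^\nu)$, $\nu<1/2$, of
LWN's Lemma E.1. The conditions on $\Lambda_n$ follow from (A5) and (A6) when the three
penalties have the same order and the initial spline fits are consistent. LWN's proof of
their Lemma E.4 ends with a term of order $\sum_j\lambda_{nj}$, which likewise has to be
negligible against each $\lambda_{nj}r_{nj}$.

The substantive new restriction is (A8$'$), to which we now turn.

\section{A Counterexample}\label{sec:counter}

Take $p_1=p_2=1$. Let $X$ be uniform on $[-1,1]$, let $Z$ be uniform on $\{-1,1\}$, and let
$\varepsilon$ be standard normal, all independent. Consider
\begin{equation}\label{eq:example}
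Y=Z+X+g_0(X)+\varepsilon,\qquad g_0(x)=6x^2-2 .
\end{equation}
Since $\E g_0(X)=\E g_0'(X)=0$, we have $\beta_0=1$ and $\cS_{LN}=\{1\}$.

\begin{theorem}\label{thm:counter}
In model (\ref{eq:example}), suppose that $N\to\infty$, $N^2=o(n)$ and
$\lambda_{n1}=\lambda_{n2}=\lambda_{n3}=\lambda_n$, where $\lambda_n=o(n)$ and
$N^2\lambda_n/n\to\infty$. Let the initial estimator satisfy
\begin{equation}\label{eq:init}
|\widetilde\alpha-1|+|\widetilde\beta-1|+\|B^\top\widetilde\gamma-g_0\|_2=o_P(1);
\end{equation}
the group LASSO with $\widetilde\lambda_{nj}=1/N$ does so. Then (A1)--(A8) hold, but
$\Pr(\widehat\beta=0)\to1$. In particular, $\Pr(\hS_{LN}=\cS_{LN})\to0$.
\end{theorem}

This covers $N\asymp n^{1/3}$ and $\lambda_n\asymp n^{1/2}$, the orders that LWN use to
illustrate their assumptions. It contradicts their Theorem 1, and also the consistency of
$\widehat\beta$ asserted in their Theorem 2. In the same example,
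Theorem~\ref{thm:main} gives correct selection when $N^2\lambda_n/n\to0$. Thus $n/N^2$ is
the critical order of the penalty.

\section{Discussion}\label{sec:disc}

Once the spline block of $X_\ell$ is in the model, the squared loss determines $\beta_\ell$
only through the sawtooth $s_\ell$, whose sum of squares is of order $n/N^2$. A larger
penalty can move the linear part into the spline while barely changing the fitted function.
The division into zero, linear and nonlinear effects is unaffected. LWN's refitting stage
uses only $\hS_z$, $\hS_{PL}$ and $\hS_N$, so Theorem~\ref{thm:main}(i) supplies the
selection result needed there.

Part (ii) still allows exponentially many covariates. With consistent initial spline fits,
its rate conditions hold for $N\asymp n^{1/5}$, $\lambda_{nj}\asymp n^{1/2}$,
$r_{nj}\asymp n^{1/3}$ and $\ln(p_1p_2)=o(n^{7/15})$.

Two limitations remain. First, we do not claim that (A7) and (A8) are the weakest possible
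conditions. In particular, (A8) asks for a factor $\ln N$ more than the condition $N=o(n)$
in (A6). Second, (A5) is a hypothesis here, as it is in LWN's Theorem 1. Their verification
of it for the high-dimensional group LASSO also relies on their Lemma E.1, and we have not
repaired that separate result.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\section{Technical Details}

\subsection{Technical Assumptions}\label{app:assump}

With $\ln p_j$ read as $\ln\max(p_j,2)$, put
\[
\tau_1^2=n^{-1}\ln p_1,\qquad \tau_2^2=n^{-1}\ln p_2,\qquad \tau_3^2=n^{-1}N\ln(p_2N).
\]
\begin{itemize}
\item[(A2)] (\textit{Errors}) The errors are i.i.d.\ and independent of the covariates, with
mean zero and variance $\sigma^2$. For some $\kappa$,
$\E e^{t\varepsilon}\le e^{\kappa^2t^2/2}$ for all real $t$.
\item[(A3)] (\textit{Smoothness}) Each $g_{0\ell}$ is twice continuously differentiable on
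$[a,b]$.
\item[(A4)] (\textit{Covariates}) The covariates are uniformly bounded. The marginal
densities $f_\ell$ are continuous and lie between two fixed positive constants on $[a,b]$.
\item[(A5)] (\textit{Initial estimator}) There are $r_{nj}\to\infty$ such that
$r_{nj}\max_m\|\widetilde\theta_m\|=O_P(1)$, the maximum being over the inactive blocks of
type $j$. For some $c>0$, $\Pr(\min_{m\in\cS}\|\widetilde\theta_m\|\ge c)\to1$.
\item[(A6)] (\textit{Rates}) $N=o(n)$ and, for $j=1,2,3$, $\lambda_{nj}=o(n)$ and
$\tau_j+N^{-1}=o(\lambda_{nj}r_{nj}/n)$.
\end{itemize}

We have stated these conditions as LWN's proof uses them. Their text leaves implicit that
the active part of the model is fixed and that the errors are independent of the covariates.
It prints (A2) for $t\ge0$, and it takes the maxima in (A5) over wholly inactive covariates,
although their Lemma E.4 applies (A5) to every inactive block.

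LWN's (A4) has three further clauses that we do not need: the $f_\ell$ are continuously
differentiable, $X_{\cS_{PL}}$ has a continuous density bounded above and below, and
$\E(ZZ^\top\mid X)$ is uniformly positive definite. The example of
Section~\ref{sec:counter} satisfies all the assumptions in their printed form as well.

\subsection{Proof of Theorem \ref{thm:main}}

Let $V$ be the space of functions $D\theta$ with $\theta$ supported on $\cS$, and let $P$ be
the orthogonal projection of $\mathbb R^n$ onto their sample vectors. By (\ref{eq:saw}),
each $v=D\theta\in V$ can be written as
\begin{equation}\label{eq:dec}
v=\sum_{\cS_z}\alpha_kZ_k+\sum_{\cS_{PL}}\beta_\ell X_\ell+\sum_{\cS_N}h_\ell
+\sum_{\cS_{LN}}\beta_\ell s_\ell,\qquad
h_\ell=B_\ell^\top(\gamma_\ell+\beta_\ell c_\ell).
\end{equation}
Lemma~\ref{lem:norm} shows that, with probability tending to one, uniformly in $\theta$,
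\begin{equation}\label{eq:norm}
\|v\|_n\asymp\|v\|_2\asymp\sum_{\cS_z}|\alpha_k|+\sum_{\cS_{PL}}|\beta_\ell|
+\sum_{\cS_N}\|h_\ell\|_2+\frac1N\sum_{\cS_{LN}}|\beta_\ell| .
\end{equation}
We work on this event, and on the event that the active weights are finite.

Three vectors supported on $\cS$ are used. The vector $\theta_0$ consists of $\alpha_0$,
$\beta_0$ and the coefficients of the functions $\Pi_\ell g_{0\ell}$, so that
\[
Y=D\theta_0+\delta+\varepsilon,\qquad \delta=\sum_{\cS_N}\delta_\ell,\qquad
\delta_\ell=g_{0\ell}-\Pi_\ell g_{0\ell},\qquad |\delta_\ell|\lesssim N^{-1}.
\]
The vector $\theta^*$ is the least squares estimator, $D\theta^*=PY$. The vector $\theta^o$
minimizes $Q$ among vectors supported on $\cS$. Put
\[
R=Y-D\theta^o,\qquad z_m=n^{-1}D_m^\top R,\qquad u=PR=D(\theta^*-\theta^o).
\]
For $m\in\cS$, optimality says that $z_m$ is a subgradient of $\mu_m\|\cdot\|$ at
$\theta_m^o$, that is,
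\begin{equation}\label{eq:kkt}
\|z_m\|\le\mu_m,\qquad z_m=\mu_m\theta^o_m/\|\theta^o_m\|\quad\text{if }\theta_m^o\ne0 .
\end{equation}

\medskip\noindent\textit{Step 1: the norm bound.} We show that
\begin{equation}\label{eq:u}
\|u\|_n\lesssim N\Lambda_n/n\qquad\text{and}\qquad
\|u\|_n=O_P(\Lambda_n/n+N^{-1}+n^{-1/2}).
\end{equation}
On $\cS$ we have $\mu_m\le\Lambda_n/n$ for scalar blocks and $\mu_m\le\Lambda_n/(nN)$ for
spline blocks. Expanding $u$ as in (\ref{eq:dec}), and using (\ref{eq:kkt}), (\ref{eq:coef})
and (\ref{eq:norm}) on the first three sums, gives
\begin{equation}\label{eq:basic}
\|u\|_n^2=\ip{R}{u}\le C\frac{\Lambda_n}{n}\|u\|_n
+\sum_{\cS_{LN}}(\beta^*_\ell-\beta^o_\ell)\ip{R}{s_\ell}.
\end{equation}
For $\ell\in\cS_{LN}$ we have $s_\ell\in V$, so
\begin{equation}\label{eq:score}
\ip{R}{s_\ell}=z_\ell^\beta-c_\ell^\top z_\ell^\gamma=\ip{u}{s_\ell}.
\end{equation}
The middle expression is $O(\Lambda_n/n)$, and
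$|\beta_\ell^*-\beta_\ell^o|\lesssim N\|u\|_n$ by (\ref{eq:norm}). This proves the first
bound in (\ref{eq:u}). Under (A8$'$) the second bound follows from the first.

In general, the last expression in (\ref{eq:score}) is $O(\|u\|_n/N)$, and we distinguish
two cases for each $\ell\in\cS_{LN}$.
\begin{itemize}
\item If $\|\gamma^o_\ell+\beta^o_\ell c_\ell\|<\|\beta_\ell^oc_\ell\|$, then squaring gives
$\beta_\ell^oc_\ell^\top\gamma_\ell^o<0$. By (\ref{eq:kkt}) and (\ref{eq:score}),
$\beta_\ell^o\ip{R}{s_\ell}\ge0$, so $\beta_\ell^o$ may be dropped from (\ref{eq:basic}).
\item Otherwise, $\|c_\ell\|\asymp N$, (\ref{eq:coef}) and (\ref{eq:norm}) give
$|\beta_\ell^o|\lesssim\|h_\ell^o\|_2\lesssim\|D\theta^o\|_n\le2\|Y\|_n$. The last
inequality holds because $Q(\theta^o)\le Q(0)$.
\end{itemize}
Hence $\|u\|_n\lesssim\Lambda_n/n+N^{-1}(\|Y\|_n+\sum_{\cS_{LN}}|\beta_\ell^*|)$. Now
$\|Y\|_n=O_P(1)$, and $\beta^*_\ell=O_P(1+Nn^{-1/2})$ by Lemma~\ref{lem:ols}. This proves
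(\ref{eq:u}).

\medskip\noindent\textit{Step 2: active components are retained.} Since
$\E\|P\varepsilon\|_n^2\lesssim N/n$,
\[
\|D(\theta^o-\theta_0)\|_n\le\|u\|_n+\|P(\delta+\varepsilon)\|_n
=O_P\{\Lambda_n/n+N^{-1}+(N/n)^{1/2}\}=o_P(1).
\]
By (\ref{eq:norm}), the coefficients $\alpha^o_k$, $k\in\cS_z$, and $\beta_\ell^o$,
$\ell\in\cS_{PL}$, are consistent, so they are nonzero with probability tending to one. For
$\ell\in\cS_N$, (\ref{eq:norm}) likewise gives
\[
\|\beta_\ell^ox+B_\ell^\top\gamma_\ell^o-\phi_{0\ell}\|_2=o_P(1).
\]
The function $\phi_{0\ell}$ is at a positive distance from the multiples of $x$, because
$g_{0\ell}\ne0$ and $\E g_{0\ell}'(X_\ell)=0$. Therefore $\Pr(\gamma_\ell^o\ne0)\to1$.

\medskip\noindent\textit{Step 3: inactive blocks are excluded.} Write
$R=(I-P)\varepsilon+\eta$, where $\eta=(I-P)\delta+u$. By (\ref{eq:u}),
$\|\eta\|_n=O_P(\Lambda_n/n+N^{-1}+n^{-1/2})=o_P(1)$. Lemma~\ref{lem:max}, (A6) and (A8) now
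give, for the blocks of type $j$,
\[
\max_m\|z_m\|=O_P(\tau_j+N^{-1}+\Lambda_n/n)=o_P(\lambda_{nj}r_{nj}/n).
\]
By (A5), $1/\mu_m=O_P\{n/(\lambda_{nj}r_{nj})\}$ uniformly over the inactive blocks of that
type. Thus, with probability tending to one, $\|z_m\|<\mu_m$ for every $m\notin\cS$.
Expanding the square in $Q$ and using the subgradient property on $\cS$, we obtain for
every $\theta$
\[
Q(\theta)-Q(\theta^o)\ge\tfrac12\|D(\theta-\theta^o)\|_n^2
+\sum_{m\notin\cS}(\mu_m-\|z_m\|)\|\theta_m\| .
\]
Every minimizer is therefore supported on $\cS$ and has the same fit as $\theta^o$. By
(\ref{eq:norm}) it equals $\theta^o$. Together with Step 2, this proves (i), and also (ii)
when $\cS_{LN}$ is empty.

\medskip\noindent\textit{Step 4: the linear parts of nonlinear components.} Let
$\ell\in\cS_{LN}$. By (\ref{eq:norm}), the first bound in (\ref{eq:u}) and
Lemma~\ref{lem:ols},
\[
|\beta_\ell^o-\beta_{0\ell}|\le CN\|u\|_n+|\beta^*_\ell-\beta_{0\ell}|
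=O_P(N^2\Lambda_n/n+Nn^{-1/2})+o_P(1).
\]
This is $o_P(1)$ under (A8$'$). Hence $\Pr(\beta^o_\ell\ne0)\to1$, which proves (ii).\qed

\subsection{Proof of Theorem \ref{thm:counter}}

Conditions (A1)--(A4) and (A7) are immediate. All blocks are active, so
$\widehat\theta=\theta^o$.

Steps 1, 2 and 4 above depend on the weights and penalties only through $\Lambda_n$. They
therefore apply to the group LASSO with $\widetilde\lambda_{nj}=1/N$, whose effective
penalty $1+2/N$ satisfies (A8$'$). They show that $\widetilde\alpha$, $\widetilde\beta$ and
$\widetilde\beta x+B^\top\widetilde\gamma$ are consistent, which is (\ref{eq:init}).

Now assume (\ref{eq:init}). By Section~\ref{sec:spline},
$\|\widetilde\gamma\|\asymp N$ with probability tending to one, so
$\Lambda_n=O_P(\lambda_n)$. As there is no inactive block, (A5) holds for arbitrarily large
$r_{nj}$, and (A6) and (A8) follow.

For uniform $X$, the factor $\|b_J\|_2/\pi_J$ in (\ref{eq:coef}) does not depend on $J$.
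Also $G_x(t)=(1-t^2)/4$ and $G_{g_0}(t)=t(1-t^2)$. With $c$ the vector in (\ref{eq:saw}), it
follows that, in probability,
\[
\frac{\|c\|^2}{\|\widetilde\gamma\|^2}\longrightarrow
\frac{\int_{-1}^1G_x^2(t)\,dt}{\int_{-1}^1G_{g_0}^2(t)\,dt}
=\frac{1/15}{16/105}=\frac7{16}.
\]
By (\ref{eq:u}), (\ref{eq:score}) and $N^2=o(n)$,
\[
|\ip{R}{s}|\le H\|u\|_n=O_P\{\lambda_n/(nN)+N^{-2}\}=o_P(\lambda_n/n).
\]
On the event $\widehat\beta\ne0$, (\ref{eq:kkt}) and (\ref{eq:score}) give
\[
\frac1{|\widetilde\beta|}=\frac{2n}{\lambda_n}|z^\beta|
\le\frac{\|c\|}{\|\widetilde\gamma\|}+\frac{2n}{\lambda_n}|\ip{R}{s}| .
\]
The left side tends to $1$ and the right side to $\sqrt7/4<1$ in probability. Hence
$\Pr(\widehat\beta\ne0)\to0$.\qed

\subsection{Technical Lemmas}

In this subsection we assume (A1)--(A4), (A7) and $N\ln N=o(n)$. We use the following case
of the matrix Chernoff inequality \citep[Theorem 1.1]{tropp}. If
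$\psi_1,\dots,\psi_n\in\mathbb R^d$ are i.i.d.\ with $\E\psi_i\psi_i^\top=I$ and
$\|\psi_i\|^2\le K$, then all eigenvalues of $n^{-1}\sum_i\psi_i\psi_i^\top$ lie in
$[1/2,3/2]$ with probability at least $1-2d\exp\{-n/(10K)\}$.

\begin{lemma}\label{lem:norm}
The second equivalence in (\ref{eq:norm}) holds for all $\theta$ supported on $\cS$. With
probability tending to one, so does the first.
\end{lemma}

\begin{proof}
Write $v=\alpha^\top Z_{\cS_z}+\sum_{\cS_x}\phi_\ell(X_\ell)$, where each $\phi_\ell$ is
centered. By (A7), $\|v\|_2^2\ge\E\,\Var(v\mid X_{\cS_x})\gtrsim\|\alpha\|^2$, and therefore
$\|\sum\phi_\ell\|_2\lesssim\|v\|_2$. Let the $U_\ell$ be independent and uniform on
$[a,b]$. The density bounds give
\[
\Big\|\sum\phi_\ell\Big\|_2^2\gtrsim\E\Big\{\sum\phi_\ell(U_\ell)\Big\}^2
\ge\sum\Var\,\phi_\ell(U_\ell)\gtrsim\sum\|\phi_\ell\|_2^2 .
\]
With the triangle inequality, we get $\|v\|_2\asymp\|\alpha\|+\sum\|\phi_\ell\|_2$. For
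$\ell\in\cS_N$, orthogonality gives
$\|\phi_\ell\|_2^2=\|h_\ell\|_2^2+\beta_\ell^2\|s_\ell\|_2^2$. Moreover
$\|s_\ell\|_2\asymp N^{-1}$, since $|s_\ell|\le H$ and the integral of $(x-t)^2$ over a bin
is at least $H^3/12$ for every $t$. This proves the second equivalence.

A step function satisfies $\sup|h_\ell|\lesssim N^{1/2}\|h_\ell\|_2$, so
$\sup|v|\lesssim N^{1/2}\|v\|_2$ on $V$. An $L_2$-orthonormal basis $\psi$ of $V$ thus has
$d\lesssim N$ entries and $\|\psi\|^2\lesssim N$. The matrix Chernoff inequality gives the
first equivalence.
\end{proof}

\begin{lemma}\label{lem:ols}
For $\ell\in\cS_{LN}$, $\beta_\ell^*-\beta_{0\ell}=O_P(Nn^{-1/2})+o_P(1)$.
\end{lemma}

\begin{proof}
The difference is the $\beta_\ell$-coefficient of $P(\varepsilon+\delta)$. On the event
(\ref{eq:norm}), the $\beta_\ell$-coefficient of $Py$ is a linear functional of $y$ that
depends only on the covariates and is bounded by $CN\|Py\|_n\le CNn^{-1/2}\|y\|$. Its value
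at $\varepsilon$ has conditional mean zero and variance $O(N^2/n)$. It remains to show that
$\|Pe\|_n=o_P(1)$ for each of the uniformly bounded functions $e=N\delta_\ell$,
$\ell\in\cS_N$.

With $\psi$ as above, $\|Pe\|_n\lesssim\|n^{-1}\sum_i\psi_ie_i\|$. This average has total
variance $O(N/n)$, and its mean has norm $\sup\{\E(ev):v\in V,\ \|v\|_2=1\}$. We show that
this supremum tends to zero by examining the terms of (\ref{eq:dec}).

First consider the covariates other than $X_\ell$. Since $\Pi_\ell e=0$, every fixed
integrable $q$ satisfies
\[
|\E\{e\,q(X_\ell)\}|\le C\,\E|q-\Pi_\ell q|\to0 .
\]
The limit is clear for continuous $q$, and extends because $\Pi_\ell$ is an $L_1$
contraction. Taking $q=\E(Z_k\mid X_\ell)$ gives $\E(eZ_k)\to0$. For
$k\in\cS_x\setminus\{\ell\}$, take $q$ to be the conditional density of $X_\ell$ given
$X_k=y$, divided by $f_\ell$. Then $\E(e\mid X_k=y)\to0$ for almost every $y$, and hence in
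$L_2$ by bounded convergence. So $|\E\{e\,\phi_k(X_k)\}|\le o(1)\|\phi_k\|_2$ uniformly in
$\phi_k$.

For $X_\ell$ itself, $\E(eh_\ell)=0$. Taylor's formula gives
$\delta_\ell=g_{0\ell}'s_\ell+O(H^2)$, and $g_{0\ell}'$ varies by $O(H)$ within a bin. Since
$f_\ell$ is continuous and positive, $\Pi_\ell(s_\ell^2)=\{1+o(1)\}H^2/12$ uniformly. Thus
\[
\E(\delta_\ell s_\ell)=\E\{g_{0\ell}'\,\Pi_\ell(s_\ell^2)\}+O(H^3)
=\frac{H^2}{12}\,\E g_{0\ell}'(X_\ell)+o(H^2)=o(H^2),
\]
so $|\E(e\,\beta_\ell s_\ell)|\le o(1)|\beta_\ell|/N$. By Lemma~\ref{lem:norm}, these bounds
add up to $|\E(ev)|\le o(1)\|v\|_2$.
\end{proof}

\begin{lemma}\label{lem:max}
For any random $\eta\in\mathbb R^n$, with the maximum taken over the blocks of type $j$,
\[
\max_m\big\|n^{-1}D_m^\top\{(I-P)\varepsilon+\eta\}\big\|
=O_P\{\tau_j+(1+\tau_j)\|\eta\|_n\}.
\]
\end{lemma}

\begin{proof}
For $j=1,2,3$, a block has $d_j=1,1,N$ columns, and there are $q_j=p_1,p_2,p_2N$ columns in
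all. On each bin at most two of the $B_{J\ell}$ are nonzero, and they are $O(N^{1/2})$.
Hence the squared norms of the columns of any block sum to $O(nd_j)$.

Given the covariates, $x^\top(I-P)\varepsilon/\|x\|$ is $\kappa$-sub-Gaussian for each
nonzero column $x$. By a union bound, the largest absolute value of these variables is
$O_P\{(\ln q_j)^{1/2}\}$. The noise term is therefore
$O_P\{(d_j\ln q_j/n)^{1/2}\}=O_P(\tau_j)$.

For the term in $\eta$, it suffices to show that the operator norms of the matrices
$n^{-1/2}D_m$ are uniformly $O_P(1+\tau_j)$. For scalar blocks they are bounded. For spline
blocks, $\|B_\ell^\top\gamma\|_n^2\lesssim(NM/n)\|\gamma\|^2$, where $M$ is the largest of
the $p_2(N+1)$ bin counts. Each count is binomial with mean $O(n/N)$, so
$\E e^M\le p_2(N+1)e^{Cn/N}$. Jensen's inequality gives $\E M\lesssim n/N+\ln(p_2N)$, and
hence $NM/n=O_P(1+\tau_3^2)$.
\end{proof}

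\end{document}
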